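# The Two-Dimensional Weisfeiler-Leman Test at the Cost of One Matrix Product per Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** What second-order graph neural networks can tell apart, at any depth, is determined by the stable labelling of the two-dimensional Weisfeiler-Leman test (2-WL). One round of this test costs a matrix multiplication, but Θ(n) rounds may be needed, and the standard algorithm takes time $O(n^3\log n)$. We compute the stable labelling in randomised time $\tilde O(s^2b^\omega)$. Here $s$ is the number of vertex labels in the output, $b$ is the largest number of vertices sharing a label in the input, and $\omega$ is any constant above the exponent of matrix multiplication. On vertex-transitive graphs and association schemes, all rounds together thus cost $\tilde O(n^\omega)$, as much as a single layer. On graphs with bounded label classes they cost $\tilde O(n^2)$, which is optimal up to logarithmic factors.

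The algorithm has two ingredients. The first locates a place where the labelling is unstable without multiplying any matrices. The second reconstructs a refinement step from a few of its rows and columns, because such a step is, on average, both sparse and of low rank relative to what is already known. The bound $\tilde O(n^\omega)$ for all graphs remains open.

## 1 Introduction

Message passing neural networks (MPNNs) compute features of a graph by repeatedly exchanging information between adjacent vertices (Gilmer et al., 2017). Their ability to separate graphs equals that of the one-dimensional Weisfeiler-Leman test (Morris et al., 2019; Xu et al., 2019). The second-order networks of Maron et al. (2019) go further. They keep a feature for each pair of vertices, multiply feature matrices in each layer, and reach the power of 2-WL.

Geerts (2020) asked what is gained by performing several matrix multiplications per layer. Using walk MPNNs, he showed that the limit is always the stable labelling of 2-WL, and that only the speed of convergence can improve. This leaves the question of how cheaply the limit can be reached.

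Going layer by layer is expensive. The worst-case number of rounds of 2-WL is Θ(n) (Fürer, 2001; Döring and Neuen, 2026), and long walks do not remove the linear lower bound (Lichter et al., 2019). Deciding 2-WL equivalence is also P-complete (Grohe, 1999). The best published running time that we know of is the bound $O(n^3\log n)$ of Immerman and Lander (1990), which is still the one used in recent work (e.g., Neuen, 2026).

We show that for wide families of graphs the depth is essentially free. Throughout, $\omega$ is any constant larger than the exponent of matrix multiplication. One may take $\omega=2.372$ (Alman et al., 2025), or any $\omega>9/4$ according to a recent preprint (OpenAI, 2026). The notation $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 1.1.** *There is a randomised algorithm with the following property. Let $G$ be a labelled graph on $n$ vertices in which at most $b$ vertices share a label, and whose stable 2-WL labelling has $s$ distinct vertex labels. With probability at least $1-1/n$, the algorithm computes this labelling, up to renaming of labels, in time $\tilde O(s^2b^\omega)$.*

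The algorithm does not need to know $s$. The output consists of $s^2$ blocks of size at most $b\times b$, so the bound amounts to one matrix product per block. Our contributions are as follows.

1. For vertex-transitive graphs, and more generally whenever $s=O(1)$, the whole of 2-WL takes time $\tilde O(n^\omega)$.
2. For graphs with bounded label classes, it takes time $\tilde O(n^2)$, and fast matrix multiplication is not needed. This covers the graphs of Cai et al. (1992) and Fürer's graphs, on which 2-WL runs for Ω(n) rounds.
3. We give a data structure that locates unstable blocks in time $\tilde O(b)$ per query, independently of the number of blocks.
4. We show how to recover a refinement step exactly from a small sample of its rows and columns.
5. Within the same time bounds, one can decide whether some walk MPNN, of any depth, distinguishes two given graphs.

| Graphs | $s$ | $b$ | Time |
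|---|---|---|---|
| Vertex-transitive graphs; graphs in association schemes | $1$ | $n$ | $\tilde O(n^\omega)$ |
| Graphs with $n^{o(1)}$ vertex orbits | $n^{o(1)}$ | $\le n$ | $n^{\omega+o(1)}$ |
| Label classes are orbits of equal size $b$ | $n/b$ | $b$ | $\tilde O(n^2b^{\omega-2})$ |
| Bounded label classes | $\le n$ | $O(1)$ | $\tilde O(n^2)$ |

*Table 1: Instances of Theorem 1.1, to be compared with $O(n^3\log n)$.*

The theorem does not give $\tilde O(n^\omega)$ for every graph. It brings no improvement when $s$ and $b$ are both large.

Several of our tools come from earlier work. Charging work to the smaller part of a split goes back to Hopcroft (1971). Refining a partition by a product of randomly weighted matrices is well known (see, e.g., Permenter and Parrilo, 2020). So are fingerprints of matrix products (Freivalds, 1977) and sketches of sparse products (Pagh, 2013). Lichter et al. (2019) introduced the analysis of 2-WL through chains of semisimple algebras. Our potential on such chains resembles the relative entropy of Pimsner and Popa (1986), and we combine it with an uncertainty principle in the style of Donoho and Stark (1989). Section 6 uses ridge leverage sampling (Alaoui and Mahoney, 2015; Cohen et al., 2017) with a decreasing ridge parameter (Kapralov et al., 2014).

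**Organisation of the paper.** Section 2 fixes notation. Section 3 reorders 2-WL into steps that involve three vertex classes each, and Section 4 shows how to find the next step. Section 5 bounds the total rank and density of all steps. Section 6 contains the recovery procedure, which is used in Section 7 to prove Theorem 1.1. Section 8 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are binary, and $n$ is assumed to be sufficiently large. *With high probability* means with probability $1-n^{-c}$, for a constant $c$ of our choice.

**Labelled graphs.** A labelled graph is a pair $G=(V,\eta)$ with $|V|=n$ and $\eta:V^2\to\Sigma$, where labels have $O(\log n)$ bits. Non-edges carry a special label, and the label of a vertex $x$ is $\eta(x,x)$. As usual, we assume that loops and non-loops have different labels, and that $\eta(x,y)$ determines $\eta(y,x)$.

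**Refinements of labellings.** A round of 2-WL replaces $\eta(x,y)$ by
$$\bigl(\eta(x,y),\ \{\!\{(\eta(x,z),\eta(z,y))\mid z\in V\}\!\}\bigr).$$
The induced partition of $V^2$ eventually stabilises. We denote the stable partition by $\mathcal P^*$.

**Labellings and matrices.** For $R\subseteq V^2$, let $A_R$ be its 0/1 matrix. The *span* of a partition is the real span of the matrices of its classes. By the refinement rule, $\mathcal P^*$ is the coarsest partition that refines $\eta$ and whose span is closed under multiplication.

The classes of loops in a partition divide $V$ into *fibres*. A *block* is a product $I\times J$ of fibres. A subset of a block is *biregular* if all rows of the block meet it in equally many pairs, and the same holds for the columns. A *configuration* is a partition refining $\eta$ in which every class

- is a union of classes of $\mathcal P^*$,
- has a class as its transpose, and
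- is a biregular subset of a block.

The partition $\mathcal P^*$ is itself a configuration. A class in $I\times J$ has at least $\max(|I|,|J|)$ pairs, so a block contains at most $b$ classes.

We write $\mathcal B_{IJ}$ for the span of the classes in $I\times J$. The orthogonal projection $Q_{IJ}$ onto $\mathcal B_{IJ}$ averages an $I\times J$ matrix over each class. The matrix $D_I$ is the diagonal 0/1 matrix of $I$. Matrices and vectors are restricted, or padded with zeros, as the context requires.

**Computation.** We use a RAM with words of $O(\log n)$ bits, and all our numbers have $O(\log n)$ bits. For $\ell\le b$, a matrix product with one dimension at most $b$ and two dimensions $\tilde O(\ell)$ takes time $\tilde O(b\ell^{\omega-1})$.

A positive definite matrix of order $\tilde O(\ell)$ with eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$ can be inverted to any inverse polynomial accuracy in time $\tilde O(\ell^\omega)$. To do so, rescale it to the form $\mathrm{Id}-M$ with $0\preceq M\prec\mathrm{Id}$ and use $O(\log n)$ factors of $\prod_i(\mathrm{Id}+M^{2^i})$.

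We use the matrix Chernoff bound (Tropp, 2012). Let $M_i$ be independent positive semidefinite matrices of order at most $n$, with $\|M_i\|\le L$ and $\sum_i\mathbb E M_i=\mathrm{Id}$. For $0<\varepsilon\le1$,
$$\Pr\Bigl[\bigl\|\textstyle\sum_i M_i-\mathrm{Id}\bigr\|>\varepsilon\Bigr]\le 2n\,e^{-\varepsilon^2/(3L)}.\tag{1}$$

**Sketches.** We also need a standard variant of the sketch of Charikar et al. (2004). Let $z_{-\ell}$ be the vector $z$ with its $\ell$ largest entries, in absolute value, set to zero.

**Proposition 2.1.** *There is a random matrix $H_\ell$ with entries in $\{0,\pm1\}$, with $n$ rows, $\tilde O(\ell)$ columns and $\tilde O(1)$ non-zero entries per row, such that the following holds for each fixed row vector $z$. From $zH_\ell$ one can compute, in time $\tilde O(\ell)$, a vector $\tilde z$ with $\tilde O(\ell)$ non-zero entries that satisfies $\|z-\tilde z\|_\infty\le\|z_{-\ell}\|/\sqrt\ell$ with high probability.*

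*Proof.* Let $\theta=\|z_{-\ell}\|/\sqrt\ell$. Give the coordinates random signs and hash them into $c\ell\log n$ buckets, for a large constant $c$. For each bucket, record the signed sum of its entries. For each bit position, also record the part of this sum coming from indices in which that bit is 1.

Fix a coordinate $y$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ the other coordinates contribute at most $\theta/10$ in absolute value to each sum of its bucket. If moreover $|z_y|>\theta$, comparing the absolute value of each partial sum with half that of the full sum reveals the bits of $y$. Repeat this $O(\log n)$ times, collect all decoded indices, and estimate each of these coordinates by a median. □

In particular, vectors with at most $\ell$ non-zero entries are recovered exactly.

## 3 Refinement by triples of fibres

We first replace the rounds of 2-WL by smaller steps. A triple $(I,J,K)$ of fibres is *open* if $\mathcal B_{IJ}\mathcal B_{JK}\not\subseteq\mathcal B_{IK}$. By transposition, $(I,J,K)$ is open if and only if $(K,J,I)$ is open.

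**Normalisation.** Intersect all classes with the blocks. While some class in a block $I\times J$ has rows of different sizes, split $I$ according to these sizes and intersect again.

**Calls.** The call $\mathrm{Refine}(I,J,K)$ splits the classes in $I\times K$. Two pairs of a class stay together if they have equal entries in $A_RA_{R'}$ for all classes $R\subseteq I\times J$ and $R'\subseteq J\times K$. The block $K\times I$ is split in the transposed way, and for $I=K$ the two splittings coincide. If a new class is not biregular, we normalise, which splits $I$ or $K$. A call is *changing* if it splits a class.

**Episodes.** The episode of $(I,J,K)$ first calls $\mathrm{Refine}(I,J,K)$. It then performs *sweeps*, each of which calls Refine on all triples in $\{I,K\}^3$, until a sweep changes nothing. The episode is aborted as soon as a fibre is split.

**Main loop.** Normalise the input and put all ordered pairs of fibres in a queue. Whenever a block $I\times J$ is created or refined, add $(I,J)$ and $(J,I)$ to the queue. Pairs containing a fibre that no longer exists are discarded. While the queue is not empty, look at its first pair $(I,J)$ and find the first fibre $K$ for which $(I,J,K)$ or $(J,I,K)$ is open.

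- If there is no such $K$, remove $(I,J)$.
- Otherwise, run the episode of $(I,J,K)$ and, unless it is aborted, the episode of $(J,I,K)$.

All remaining choices are made according to a fixed order on $V$. We refer to this deterministic process as the *reference run*.

**Proposition 3.1.** *The reference run ends with $\mathcal P^*$. It creates fewer than $2s$ fibres, and its normalisations take total time $\tilde O(s^2b^2)$. If it makes $C$ changing calls, then it makes $O(C)$ calls and $O(s^2+C)$ iterations of the main loop.*

*Proof.* The span of $\mathcal P^*$ is closed under products, and the classes of $\mathcal P^*$ are biregular. Hence no step splits a class of $\mathcal P^*$, and we have a configuration between any two calls.

The fibres ever created form a forest with at most $s$ leaves in which every inner node branches. There are thus fewer than $2s$ fibres and fewer than $4s^2$ blocks. Normalisation spends $\tilde O(b^2)$ time on each block.

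Every iteration that starts an episode makes a changing call, and so does every sweep other than the last of its episode. This gives the two counts. It also gives termination, since $C\le n^2$.

A triple $(I,J,K)$ can only become open when $I\times J$ or $J\times K$ is created or refined. So for every open triple $(I,J,K)$, the queue contains $(I,J)$ or $(K,J)$. At the end no triple is open. The span is then closed under multiplication, and the partition is $\mathcal P^*$. □

## 4 Finding open triples

We cannot afford to examine all triples, as there may be $s^3$ of them. We therefore test many fibres $K$ at once.

Fix a prime $\pi$ between $n^{30}$ and $2n^{30}$, and independent uniform vectors $p,q,u,v\in\mathbb F_\pi^V$. Expressions involving these vectors are evaluated in $\mathbb F_\pi$. Also fix a sketch $H_\ell$ for each power of two $\ell\le b$.

Each class $R$ has two independent uniform weights $x_R,y_R\in\{1,\dots,n^{10}\}$. For a block $I\times J$ we put
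$$X_{IJ}=\sum_{R\subseteq I\times J}x_RA_R,\qquad Y_{IJ}=\sum_{R\subseteq I\times J}y_RA_R .$$
When a call splits a class, a part containing more than half of its pairs keeps its name and weights. All other parts are *minor* and receive fresh weights, as do the classes of a new block. At each fixed moment of the reference run, the weights are thus independent and uniform.

We number the fibres in order of creation and store the following data.

- For each pair, we store its class.
- For each class $R$, we store its list of pairs, $|R|$, $A_Ru$, $A_Rv$ and $p^\top A_Ru$.
- For each block and each $M\in\{X_{IJ},Y_{IJ}\}$, we store $Mq$, $Mu$, $M^\top p$, and the integer matrices $MH_\ell$ and $M^\top H_\ell$.
- For each fibre $I$ and each dyadic interval $\mathcal K$ of fibre numbers, we store the vectors
$$g_{I,\mathcal K}=\sum_{K\in\mathcal K}Q_{IK}(qv^\top)u,\qquad g'_{I,\mathcal K}=\sum_{K\in\mathcal K}Q_{IK}(pu^\top)v,$$
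where $K$ ranges over the existing fibres.

**Proposition 4.1.** *Given the minor parts produced by each call, these data can be maintained in total time $\tilde O(s^2b^2)$.*

*Proof.* A class $R\subseteq I\times K$ contributes $(q^\top A_Rv/|R|)A_Ru$ to $O(\log n)$ of the vectors $g$, and similarly to the vectors $g'$. Setting up or removing a block of a configuration therefore takes time $\tilde O(b^2)$.

Splitting off a biregular minor part $R'$ takes time $\tilde O(|R'|+|I|+|K|)=\tilde O(|R'|)$, because the data of the remaining part are obtained by subtraction. During the lifetime of a block, each of its pairs lies in a minor part at most $2\log b$ times. □

**Proposition 4.2.** *With probability $1-O(n^{-2})$, all searches for $K$ in the reference run are answered correctly, in time $\tilde O(b)$ each.*

*Proof.* For an $I\times J$ matrix $M$, let $\Lambda_M:\mathbb R^{J\times K}\to\mathbb R^{I\times K}$ be left multiplication by $M$. The identity
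$$\Lambda_MQ_{JK}=Q_{IK}\Lambda_M\tag{2}$$
says that $\Lambda_M$ maps $\mathcal B_{JK}$ into $\mathcal B_{IK}$ and $\mathcal B_{JK}^\perp$ into $\mathcal B_{IK}^\perp$. By taking adjoints, the second condition says that $M^\top\mathcal B_{IK}\subseteq\mathcal B_{JK}$. Hence neither $(I,J,K)$ nor $(J,I,K)$ is open if and only if (2) holds with $M=A_R$ for every class $R\subseteq I\times J$.

In time $\tilde O(b)$ we can evaluate
$$f=(X_{IJ}^\top p)^\top g_{J,\mathcal K}-(X_{IJ}q)^\top g'_{I,\mathcal K}
=\sum_{K\in\mathcal K}\ \sum_{R\subseteq I\times J}x_R\bigl\langle pu^\top,\ (\Lambda_{A_R}Q_{JK}-Q_{IK}\Lambda_{A_R})(qv^\top)\bigr\rangle .$$
This is a polynomial of degree at most five in the weights and the entries of $p,q,u,v$. Its coefficients are precisely the entries of the operators $\Lambda_{A_R}Q_{JK}-Q_{IK}\Lambda_{A_R}$. Each entry is a difference of two fractions with numerators at most $n$ and denominators at most $n^2$, so it vanishes modulo $\pi$ only if it is zero.

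Thus $f$ is the zero polynomial exactly when $\mathcal K$ contains no fibre that we are looking for. Otherwise, by the Schwartz-Zippel lemma, $f$ evaluates to zero with probability at most $5n^{-10}$. A binary search finds the first $K$. The reference run needs $\tilde O(n^2)$ such tests, so a union bound finishes the proof. □

**Remark 4.3.** This already proves Theorem 1.1 for bounded $b$. Each block then changes $O(1)$ times, and each call can be executed directly from its definition. □

## 5 Upper bound on the total progress

We measure a call by two numbers, a rank and a density, and show that both are small on average.

By an *algebra* on a set $U$ we mean a real algebra of $U\times U$ matrices that contains the identity and is closed under transposition. Its complexification is unitarily equivalent to $\bigoplus_\gamma\mathbb C^{d_\gamma\times d_\gamma}\otimes\mathrm{Id}_{m_\gamma}$, where $\sum_\gamma d_\gamma m_\gamma=|U|$. We define
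$$\Phi(\mathcal A)=\sum_\gamma d_\gamma m_\gamma\log(d_\gamma/m_\gamma),$$
so that $|\Phi(\mathcal A)|\le|U|\log|U|$.

**Proposition 5.1.** *Let $\mathcal A'\subseteq\mathcal A$ be algebras on $U$, and let $\varphi=\Phi(\mathcal A)-\Phi(\mathcal A')$. Then $\varphi\ge0$, and for every $M\in\mathcal A$ there is an $M'\in\mathcal A'$ with $\|M-M'\|_F^2\le8\varphi\|M\|^2$.*

*Proof.* Work over $\mathbb C$, and index the irreducible modules of $\mathcal A$ by $\gamma$ and those of $\mathcal A'$ by $\alpha$. Let $c_{\gamma\alpha}$ be the multiplicity of $\alpha$ in the restriction of $\gamma$. Then
$$d_\gamma=\sum_\alpha c_{\gamma\alpha}d_\alpha,\qquad m_\alpha=\sum_\gamma c_{\gamma\alpha}m_\gamma .$$
The space $\mathbb C^U$ is the orthogonal sum of the joint isotypic components $U_{\gamma\alpha}$, which have dimension $c_{\gamma\alpha}d_\alpha m_\gamma$. Hence
$$\varphi=\sum_{c_{\gamma\alpha}>0}\dim U_{\gamma\alpha}\,\Bigl(\log\frac{d_\gamma}{d_\alpha}+\log\frac{m_\alpha}{m_\gamma}\Bigr),$$
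and all the logarithms are non-negative.

Call a non-zero $U_{\gamma\alpha}$ *steady* if $d_\gamma<2d_\alpha$ and $m_\alpha<2m_\gamma$. The other components have total dimension at most $\varphi$. A steady component has $c_{\gamma\alpha}=1$, and no two steady components share their $\gamma$ or their $\alpha$.

The compression of $M$ to a steady $U_{\gamma\alpha}$ has the form $M_\alpha\otimes\mathrm{Id}_{m_\gamma}$. Let $M'$ act as $M_\alpha$ on the module $\alpha$, and as zero on modules that occur in no steady component. Then $\|M'\|\le\|M\|$, and $M$ and $M'$ have the same compression to the sum of the steady components. So $M-M'$ has rank at most $2\varphi$ and norm at most $2\|M\|$. Finally, replace $M'$ by its real part. □

The *density* $\delta$ of a call $\mathrm{Refine}(I,J,K)$ is the fraction of the pairs of $I\times K$ that end up in minor parts. We say that the call has *rank at most $r$* if its new classes are biregular and there is an algebra $\mathcal A$ with the following properties.

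- **(A1)** $\mathcal A$ contains $D_I$, $D_K$ and the matrices of all classes in $I\times K$ after the call.
- **(A2)** Every matrix in $\mathcal A$ has a constant diagonal on $I$, and also on $K$.
- **(A3)** Every $M\in D_I\mathcal AD_K$ satisfies $\|M-Q_{IK}M\|_F^2\le r\|M\|^2$, where $Q_{IK}$ refers to the classes before the call.

**Proposition 5.2.** *The reference run makes $\tilde O(s^2\sqrt b)$ calls. Apart from $\tilde O(s^2)$ exceptional calls, the calls have rank bounds $r$ and densities $\delta$ with $\sum r=\tilde O(s^2b)$ and $\sum\delta=\tilde O(s^2)$.*

*Proof.* Assign all calls in an episode of $(I,J,K)$ to the set $\{I,K\}$. There are $O(s^2)$ such sets. Fix one of them and number its calls $1,\dots,T$. Only call $T$ can split a fibre.

For $1\le t<T$, let $\mathcal S_t$ be the span of the classes inside $(I\cup K)^2$ after call $t$, and let $\mathcal A_t$ be the algebra on $I\cup K$ that it generates. For $t\le0$, let both be the span of $D_I$ and $D_K$. Both sequences are increasing.

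Put $j=\lceil2\log(2b)\rceil$ and $\tau=8(j+1)$. We claim that
$$\mathcal A_t\subseteq\mathcal S_{t+\tau}\qquad\text{whenever }t+\tau<T.\tag{3}$$
This is clear for $t\le0$. If an episode ends with one of the calls $t,\dots,t+\tau$, then the span at that moment is an algebra, and (3) follows. Otherwise, the calls $t+1,\dots,t+\tau$ include $j$ complete sweeps. After a sweep, the span contains all products of two matrices from the previous span. So $\mathcal S_{t+\tau}$ contains all products of at most $2^j\ge\dim\mathcal A_t$ matrices from $\mathcal S_t$, and these products span $\mathcal A_t$.

Declare the last $\tau+1$ calls exceptional. For any other call $t$, use the algebra $\mathcal A_t$. It satisfies (A1) by definition and (A2) by (3). Also by (3), the span before the call contains $\mathcal A_{t-1-\tau}$. Proposition 5.1, followed by restriction to the refined block, gives (A3) with
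$$r_t=8\bigl(\Phi(\mathcal A_t)-\Phi(\mathcal A_{t-1-\tau})\bigr).$$
By telescoping, $\sum_t r_t=\tilde O(b)$. The calls concern at most four blocks, and each pair lies in a minor part at most $2\log b$ times. Hence $\sum_t\delta_t\le8\log b$.

It remains to count the changing calls. Suppose that a non-exceptional call $t$ produces a minor part $R'$ of a class $R$. The squared distance from $A_{R'}$ to the span of the old classes is
$$|R'|\,(1-|R'|/|R|)\ge|R'|/2 .$$
Since $R'$ is biregular, $\|A_{R'}\|^2$ is at most the product of its row size and column size, which is at most $\delta_t|R'|$. So (A3) gives $r_t\delta_t\ge1/2$. By the Cauchy-Schwarz inequality, the number of such calls is at most
$$\sum_t\sqrt{2r_t\delta_t}\le\Bigl(2\sum_tr_t\sum_t\delta_t\Bigr)^{1/2}=\tilde O(\sqrt b).$$
Now sum over all sets $\{I,K\}$ and apply Proposition 3.1. □

## 6 Recovering a refinement from few rows and columns

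A call of small rank and density must be executed in much less time than it takes to read its block. The next proposition makes this possible. The algebra $\mathcal A$ appears only in the analysis and is not known to the algorithm.

**Proposition 6.1.** *Let $1\le\ell\le b$, and consider a call $\mathrm{Refine}(I,J,K)$ of rank at most $\ell$. Let $\Delta$ be the 0/1 matrix of a union of classes in $I\times K$ after the call, with at most $\ell$ ones per row. Given the stored classes before the call, and $\tilde O(\ell)$ independent uniformly random rows and columns of $\Delta$, one can list the ones of $\Delta$ in time $\tilde O(b\ell^{\omega-1})$, with high probability.*

The matrix $\Delta$ itself may have full rank. We first find a matrix $A\in\mathcal B_{IK}$ of small norm such that $\Delta-A$ has rank $\tilde O(\ell)$, up to an inverse polynomial error. We then interpolate $\Delta-A$ from the sample.

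Write $m=|I|$, $Q=Q_{IK}$ and $\mathcal T=D_I\mathcal AD_K$. By (A1), the space $\mathcal T$ contains $\Delta$ and $\mathcal B_{IK}$.

### 6.1 Sampling rows

For $Z\in\mathcal T$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and for $\lambda>0$, define
$$\Gamma=Z^\top Z+\lambda\,\mathrm{Id},\qquad M=\lambda Z\Gamma^{-1},\qquad \kappa=\operatorname{tr}(Z\Gamma^{-1}Z^\top)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}.$$
Since $\Gamma^{-1}$ is a polynomial in $\Gamma$, we have $M\in\mathcal T$. The singular values of $M$ are $\lambda\sigma_i/(\sigma_i^2+\lambda)$, and therefore
$$\|M\|\le\sqrt\lambda/2,\qquad\|M\|_F^2\le\lambda\kappa.\tag{4}$$

By (A2), every row $z$ of $Z$ satisfies $z\Gamma^{-1}z^\top=\kappa/m$. This is why uniform sampling suffices. Let $Z_S$ consist of $k$ independent uniform rows, and put
$$\hat\Gamma=\tfrac mk Z_S^\top Z_S+\lambda\,\mathrm{Id}.$$
Apply (1) to the matrices $\frac1k\Gamma^{-1/2}(mz^\top z+\lambda\,\mathrm{Id})\Gamma^{-1/2}$, which have norm at most $(\kappa+1)/k$. If $\varepsilon\le1/2$ and $k\ge c\,\varepsilon^{-2}(\kappa+1)\log n$ for a large constant $c$, then with high probability
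$$(1-\varepsilon)\Gamma\preceq\hat\Gamma\preceq(1+\varepsilon)\Gamma.\tag{5}$$

Now take one further row $z$ of $Z$, with index $x$. Row $x$ of $M$ is $\lambda z\Gamma^{-1}$, and (5) gives
$$\|\lambda z\hat\Gamma^{-1}-\lambda z\Gamma^{-1}\|\le\lambda\,\|z\Gamma^{-1/2}\|\,\|\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2}-\mathrm{Id}\|\,\|\Gamma^{-1/2}\|\le2\varepsilon\sqrt{\lambda\kappa/m}.$$

Define $\hat M\in\mathcal B_{IK}$ by giving each old class $R$ the average value of $\lambda z\hat\Gamma^{-1}$ on row $x$ of $R$. By (A2), the matrix $MA_R^\top$ has a constant diagonal on $I$. So the average of $M$ over row $x$ of $R$ equals its average over all of $R$. Moreover, all rows of a matrix in $\mathcal B_{IK}$ have the same norm, and averaging does not increase norms. Hence
$$\|\hat M-QM\|_F\le2\varepsilon\sqrt{\lambda\kappa}.\tag{6}$$

Finally,
$$\lambda z\hat\Gamma^{-1}=z-zZ_S^\top\bigl(Z_SZ_S^\top+\tfrac{\lambda k}{m}\mathrm{Id}\bigr)^{-1}Z_S .$$
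If $k=\tilde O(\ell)$ and $\|Z\|$, $\lambda$ and $1/\lambda$ are polynomially bounded, we can thus compute the coefficients of $\hat M$ to any inverse polynomial accuracy in time $\tilde O(b\ell^{\omega-1})$.

### 6.2 Lowering the rank

Let $h=16\ell$ and $\lambda_t=m4^{-t}$. Let $L=O(\log n)$ be the least integer with $14n^2\sqrt{\lambda_L}\le1/20$. We use
$$\varepsilon=\frac1{16\sqrt{7L+1}},\qquad k=\bigl\lceil c\,\varepsilon^{-2}\bigl((7L+1)h+1\bigr)\log n\bigr\rceil=\tilde O(\ell).$$
Starting from $Z_0=\Delta$, we define
$$Z_{t+1}=Z_t-\hat M_t\qquad(0\le t<L),$$
where $\hat M_t$ is computed as in Section 6.1 from $Z_t$, $\lambda_t$ and a fresh sample.

We store only the coefficients of $\Delta-Z_t\in\mathcal B_{IK}$. A row or column of $Z_t$ is obtained from the same row or column of $\Delta$ in time $\tilde O(b)$. Rounding affects only these coefficients, so $Z_t\in\mathcal T$ holds exactly.

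Let $\rho_j(Z)$ be the Frobenius distance from $Z$ to the set of matrices of rank at most $j$. We show by induction that, with high probability,
$$\rho_{7ht}(Z_t)\le\sqrt{h\lambda_t}\qquad(0\le t\le L).\tag{7}$$
For $t=0$, this holds because $\|\Delta\|_F^2\le m\ell$.

Assume (7) for $t$, and let $M_t$ and $\kappa_t$ belong to $Z_t$ and $\lambda_t$. Then $\kappa_t\le(7t+1)h$, so the sample is large enough for (5). We write
$$Z_{t+1}=(Z_t-M_t)+(M_t-QM_t)+(QM_t-\hat M_t)$$
and bound the three terms.

- The singular values of $Z_t-M_t$ are $\sigma_i\cdot\sigma_i^2/(\sigma_i^2+\lambda_t)$. For $i>7h(t+1)$, inequality (7) gives $\sigma_i^2\le\lambda_t/7$, so the second factor is at most $1/8$. Hence $\rho_{7h(t+1)}(Z_t-M_t)\le\frac18\sqrt{h\lambda_t}$.
- By (A3) and (4), $\|M_t-QM_t\|_F\le\frac12\sqrt{\ell\lambda_t}=\frac18\sqrt{h\lambda_t}$.
- By (6), $\|QM_t-\hat M_t\|_F\le\frac18\sqrt{h\lambda_t}$ before rounding. We round finely enough to keep it at most $\frac14\sqrt{h\lambda_t}$.

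The sum is $\frac12\sqrt{h\lambda_t}=\sqrt{h\lambda_{t+1}}$, which proves (7).

Put $Z=Z_L$ and $A=\Delta-Z$. By (4) and the last of the three bounds,
$$\|A\|_F\le\sum_t\|\hat M_t\|_F\le\sum_t2\sqrt{\lambda_t(7t+1)h}=O(\sqrt{m\ell}).$$
All rows of $A$ have the same norm. So every row of $A$, and hence every row of $Z$, has squared norm $O(\ell)$.

### 6.3 Listing the entries

Let $\lambda=\lambda_L$. Sample $k$ rows $Z_S$ and $k$ columns $Z^{S'}$ of $Z$, and let $W$ be their $k\times k$ intersection. By (7), the bound (5) holds with high probability, and so does its analogue for columns. We have
$$Z=CZ_S+F,\qquad\text{where }C=\tfrac mkZ\hat\Gamma^{-1}Z_S^\top\text{ and }F=\lambda Z\hat\Gamma^{-1}.$$
Here $\|Z\hat\Gamma^{-1/2}\|\le\sqrt2$, $\|\sqrt{m/k}\,Z_S\hat\Gamma^{-1/2}\|\le1$ and $\|\hat\Gamma^{-1/2}\|\le\lambda^{-1/2}$. It follows that $\|C\|\le2n$ and $\|F\|\le2\sqrt\lambda$. Symmetrically, $Z=Z^{S'}C'+F'$ with the same bounds. As $k\le n^2$, the sampled columns $F^{S'}$ and the sampled rows $F'_S$ have norm at most $2n\sqrt\lambda$.

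Let $P=(W^\top W+\lambda\,\mathrm{Id})^{-1}W^\top$. Looking at singular values, we get
$$\|PW\|\le1,\qquad\|P\|\le\frac1{2\sqrt\lambda},\qquad\|\mathrm{Id}-WP\|\le1,\qquad\|W-WPW\|\le\frac{\sqrt\lambda}2 .$$
Since $Z_S=WC'+F'_S$, this gives $\|PZ_S\|\le3n$ and $\|Z_S-WPZ_S\|\le3n\sqrt\lambda$. Since $Z^{S'}=CW+F^{S'}$, we conclude that
$$\|Z-Z^{S'}PZ_S\|=\|C(Z_S-WPZ_S)+F-F^{S'}PZ_S\|\le14n^2\sqrt\lambda\le\tfrac1{20}.$$

Compute an approximation $\hat P$ of $P$ so that $\hat Z=Z^{S'}\hat PZ_S$ satisfies $\|Z-\hat Z\|\le1/10$. We do not expand $\hat Z$. Instead, we take a fresh sketch $H=H_{c'\ell}$, for a large constant $c'$, and compute
$$\hat ZH=Z^{S'}\bigl(\hat P(Z_SH)\bigr)$$
in time $\tilde O(b\ell^{\omega-1})$. The rows of $\hat Z$ have squared norm $O(\ell)$. Proposition 2.1 therefore yields a matrix $\tilde Z$ with $\tilde O(\ell)$ non-zero entries per row that is entrywise within $1/10$ of $\hat Z$.

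Now $\tilde Z+A$ is entrywise within $1/5$ of $\Delta$. A one of $\Delta$ lies in the support of $\tilde Z$ or in a class on which $A$ is at least $4/5$. Such classes contain $O(m\ell)$ pairs in total, and we have their lists. We round $\tilde Z+A$ on all these candidates. This proves Proposition 6.1. □

## 7 Simulation of 2-WL

It remains to supply the sample that Proposition 6.1 needs, and to add up the costs.

### 7.1 Simulating a single call

**Proposition 7.1.** *With probability $1-O(n^{-2})$, all calls of the reference run can be executed within the following bounds, apart from normalisation and the updates of Proposition 4.1. Every call takes time $\tilde O(b^\omega)$. A call of rank at most $r$ and density $\delta$ takes time $\tilde O\bigl(b^{\omega-1}(\sqrt b+r+\delta b)\bigr)$.*

*Proof.* For a call $\mathrm{Refine}(I,J,K)$, consider the integer matrix $N=X_{IJ}Y_{JK}$. Two pairs that the call must separate have equal entries in $N$ with probability at most $2n^{-10}$. There are $O(n^2)$ calls. By a union bound, we may assume that in every call the new classes are the level sets of $N$ within the old classes.

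For the powers of two $\ell$ between $\sqrt b$ and $b$, in increasing order, we run the following attempt with a time limit of $\tilde O(b\ell^{\omega-1})$. If no attempt is accepted, we compute $N$ directly in time $\tilde O(b^\omega)$. We analyse Steps 1 to 3 under the assumption that the call has rank at most $\ell$ and that $3\delta b\le\ell$. Step 4 needs no assumption.

*Step 1: dominant values.* Call a value *dominant* for an old class $R$ if $N$ takes it on at least two thirds of $R$. Compute the submatrix of $N$ on $a=\lceil10\sqrt b\rceil$ independent uniform rows and $a$ independent uniform columns.

Suppose that $R$ has a dominant value and fills a fraction $\mu\ge1/b$ of the block. Let $\xi$ be $1$ on the pairs of $R$ with that value, $-1$ on the rest of $R$, and $0$ elsewhere. Since the new classes are biregular, all rows and columns of $\xi$ have the same mean, which is at least $\mu/3$. The $a^2$ sampled entries of $\xi$ are therefore pairwise uncorrelated, and each has variance at most $\mu$. By Chebyshev's inequality, their sum is positive with probability at least $1-9/(a^2\mu)>0.9$.

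Taking majorities over $O(\log n)$ repetitions thus finds all dominant values with high probability. Let $\beta_R$ be the value found for $R$, or $0$ if none is found, and put
$$B=\sum_R\beta_RA_R,\qquad E=N-B .$$
In a class without a dominant value, more than a third of the pairs lie in minor parts. So the support of $E$ has density at most $3\delta$. It is a union of new classes, and hence it has at most $3\delta b\le\ell$ pairs in each row and column.

*Step 2: rows and columns.* For any list $S$ of $\tilde O(\ell)$ rows, we compute
$$E_SH_\ell=(X_{IJ})_S\,(Y_{JK}H_\ell)-B_SH_\ell$$
from the stored sketch, in time $\tilde O(b\ell^{\omega-1})$. Proposition 2.1 recovers these rows of $E$ exactly. Columns are obtained in the same way from $X_{IJ}^\top H_\ell$.

*Step 3: all entries.* Write the entries of $E$ in two's complement, with $O(\log n)$ bits. For each bit position, the pairs where this bit is 1 form a union of new classes inside the support of $E$. Applying Proposition 6.1 to each position lists the non-zero entries of $E$.

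*Step 4: verification.* Let $\hat E$ be the sparse matrix found. Accept it if its entries have absolute value at most $n^{21}$ and
$$(X_{IJ}^\top p)^\top(Y_{JK}u)=\sum_R\beta_R\,p^\top A_Ru+p^\top\hat Eu .$$
The correct matrix passes this test. Any other matrix with such entries leaves a difference $N-B-\hat E$ that is non-zero modulo $\pi$, and so passes with probability at most $2/\pi$.

Once $E$ is known, the minor parts can be listed and checked for biregularity in time nearly linear in its support. Indeed, for each class, either its minor parts lie in that support, or the support covers at least half of the class.

The random objects of Section 4 are reused, so we check independence. Consider the run in which every search and every verification is answered correctly. Its configurations are those of the reference run, which is deterministic. Its matrices $E$ do not depend on the sketches, and its candidates $\hat E$ do not depend on $p$ and $u$. A union bound over polynomially many events therefore applies. The actual run coincides with this run as long as none of the failure events occurs.

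The first attempt with $\ell\ge\max(r,3\delta b)$ thus succeeds, and its time limit satisfies $b\ell^{\omega-1}\le b^{\omega-1}\ell$. If there is no such attempt, then $\sqrt b+r+\delta b=\Omega(b)$, and the direct computation is within the claimed bound. □

### 7.2 Simulating the whole run

*Proof of Theorem 1.1.* We follow the reference run, which outputs $\mathcal P^*$ by Proposition 3.1. Since $n\le sb$, reading the input, normalising and maintaining the data take time $\tilde O(s^2b^2)$. By Propositions 3.1, 4.2 and 5.2, the searches take time $\tilde O(s^2b^{3/2})$.

By Propositions 5.2 and 7.1, the exceptional calls take time $\tilde O(s^2b^\omega)$. The other calls take time
$$\tilde O\Bigl(b^{\omega-1}\sum_{\text{calls}}\bigl(\sqrt b+r+\delta b\bigr)\Bigr)=\tilde O\bigl(b^{\omega-1}\cdot s^2b\bigr)=\tilde O(s^2b^\omega).$$
The total probability of failure is $O(n^{-2})$. □

We finally return to graph neural networks. Geerts (2020) proved that the labelling computed by any walk MPNN is refined by the stable 2-WL labelling. He also proved that, on graphs of a given order, some walk MPNN attains that labelling.

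**Corollary 7.2.** *Let $G$ and $G'$ be labelled graphs on $n$ vertices, each with parameters at most $s$ and $b$. In randomised time $\tilde O(s^2b^\omega)$ one can decide whether 2-WL distinguishes them, or equivalently, whether some walk MPNN of any depth and walk length does.*

*Proof.* Form the disjoint union, with a new label on all pairs between the two graphs. Consider the two stable partitions, together with the products of a fibre of one graph and a fibre of the other. These form a stable partition of the union. The union therefore has parameters at most $2s$ and $2b$.

The graphs are indistinguishable exactly when every stable fibre of the union has equally many vertices in both graphs. Theorem 1.1 lets us check this. □

## 8 Conclusion

The stable labelling of 2-WL, and with it the limit of what second-order graph neural networks can distinguish, can be computed at the cost of about one matrix product per block. This is the cost of a single layer on vertex-transitive graphs, and it is nearly linear in the size of the output on graphs with bounded label classes. The long chains of refinement steps are still carried out one after another, but each step is paid for by the progress that it makes.

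We have not obtained the bound $\tilde O(n^\omega)$ for all graphs. Our analysis restarts its potential whenever a fibre splits, and it charges a small fibre as if it had size $b$. Removing these two losses is the natural next problem. It would also be interesting to know whether the test of Section 4 has an analogue in higher dimensions.

## References

- A. Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- J. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science* 312, 2004.
- M. B. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
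- D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics* 49, 1989.
- S. Döring and D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in O(n) rounds. arXiv:2609.17364, 2026.
- R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.
- M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- F. Geerts. Walk message passing neural networks and second-order graph neural networks. arXiv preprint, 2020.
- J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals and G. E. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
- M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica* 19, 1999.
- J. Hopcroft. An n log n algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.
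- N. Immerman and E. Lander. Describing graphs: a first-order approach to graph canonization. In *Complexity Theory Retrospective*, 1990.
- M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.
- M. Lichter, I. Ponomarenko and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. *LICS*, 2019.
- H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- D. Neuen. FPT isomorphism test for F-free tournaments. arXiv:2609.24804, 2026.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory* 5, 2013.
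- F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming* 181, 2020.
- M. Pimsner and S. Popa. Entropy and index for subfactors. *Annales Scientifiques de l'École Normale Supérieure* 19, 1986.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
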